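\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{The Sample Complexity of Blind Recognition for Polar Codes Below the Design SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interceptor often observes a polar code through a channel $V$ that is noisier than the channel $W$ for which the code was designed. We determine, up to constant factors in the exponent, how many codewords the best receiver then needs to recognize the code. Both channels are fixed binary memoryless symmetric channels, neither perfect nor useless, and the length $N$ tends to infinity.
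First, consider the polar codes for $W$ whose information positions have Bhattacharyya parameters at most $\delta$, where $e^{-N^\beta}\le\delta\le1/N$ and $\beta<1/2$. If $Z(V)>Z(W)$, exact recognition needs $\exp(\Theta(N/\ln(1/\delta)))$ words in the worst case, even when only the dimension is unknown. For Gaussian noise and $\delta=N^{-2}$, this number jumps from at most two at the design SNR to $\exp(\Theta(N/\log N))$ at every lower SNR.
Second, let $V$ be strictly degraded with respect to $W$, for example a Gaussian channel of lower SNR, and let the code keep all positions with parameter at most $e^{-N^{\beta_0}}$, for a small $\beta_0>0$. Deciding whether position $i$ is frozen, given the other positions, then needs $e^{\Theta(d_i)}$ words up to constant factors, where $d_i$ is the weight of the lightest parity check involving that position.
Third, for the code that keeps exactly the positions with parameter at most $\delta$, with $\delta$ as above, all but $\varepsilon N$ positions can be recognized in polynomial time at any fixed SNR, without knowledge of $W$.
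The lower bounds rest on an inequality for arbitrary binary linear codes, which converts a bound on the Kullback--Leibler divergence of the channel output into a bound on its R\'enyi divergence after additional erasures.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{receiver} that intercepts a coded transmission has to learn the code before it can read the data. For a polar code \cite{Arikan} of known length, this means finding the frozen set. The transmitter designs its code for the intended receiver, and the interceptor often has a worse channel. It may then be unable to decode any single word, and it must compensate by collecting many. This paper asks how many.

Earlier studies fall into two groups. The first concerns general linear codes. Its basic tool is to choose a low-weight parity check and measure how often the received words satisfy it \cite{Valembois,Chabot,Moosavi}. The number of words that this test needs is exponential in the weight of the check. Cluzeau and Tillich \cite{CT} gave an information-theoretic lower bound and showed that logarithmically many words suffice for LDPC codes. A recent account, with a new method based on subspace codes, is \cite{Singh}. The second group develops algorithms for polar codes, using hard decisions and partial orders \cite{Yi,Xu}, soft parity checks \cite{Wang}, or list decoding \cite{TuBSCL}.

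The work closest to ours is that of Tu, Yang, Feng, and Niu \cite{TuHT}, whose bounds were sharpened by density evolution in \cite{TuDE}. They treat each position as a binary test on its successive cancellation (SC) synthetic channel and obtain position-wise and sequence-level error bounds. In that model the earlier source bits are supplied correctly and the later ones are treated as uniform. The upper bounds therefore use side information that an interceptor lacks, and the lower bounds do not cover receivers that exploit the later frozen bits. At any fixed signal-to-noise ratio (SNR), the model requires $e^{\Omega(N)}$ words for the first position alone. This leaves open what the best receiver can do and which positions are hard for it.

We answer these questions below the design point. Our lower bounds hold for all receivers, including those that know both channels and have unlimited computing power. Our upper bounds use no knowledge of transmitted bits. The design channel $W$ and the intercept channel $V$ are fixed binary memoryless symmetric (BMS) channels, neither perfect nor useless, and the results on polar codes are for large $N$. The contributions are the following.

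\begin{enumerate}
\item \emph{Sequence level.} Let $Z(V)>Z(W)$ and $e^{-N^\beta}\le\delta\le1/N$ with $\beta<1/2$. The worst-case number $M^*$ of words needed to recognize a polar code for $W$ with reliability target $\delta$ satisfies
\[
\ln M^*\cdot\ln(1/\delta)=\Theta(N)
\]
(Theorem~\ref{thm:seq}). The lower bound already holds for two polar codes whose dimensions differ by one. On the Gaussian channel with $\delta\le N^{-2}$, the design SNR is thus a sharp threshold for finding the dimension.

\item \emph{Position level.} Let $V$ be strictly degraded with respect to $W$. For a small $\beta_0>0$, consider any two linear codes that contain the polar code with threshold $e^{-N^{\beta_0}}$. Testing the lightest parity check that separates them is optimal up to a constant factor in the exponent (Theorem~\ref{thm:pair}). This gives the cost of every position when the others are known. The first position needs only polynomially many words.

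\item \emph{Almost all positions.} For the polar code with threshold $\delta\in[e^{-N^\beta},1/2]$, $\beta<1/2$, a polynomial-time receiver that knows neither $W$ nor $\delta$ recognizes all but $\varepsilon N$ positions, however noisy the fixed channel $V$ is (Theorem~\ref{thm:approx}). The degree of the polynomial depends on $\varepsilon$ and $V$.

\item \emph{Arbitrary linear codes.} Suppose that the outputs of two linear codes on some BMS channel have divergence at most $L$ from the output of uncoded data. On a strictly degraded channel, distinguishing them needs $e^{\Omega(d)-O(L+1)}$ words, where $d$ is the weight of the lightest separating check (Theorem~\ref{thm:general}).
\end{enumerate}

The last result is a counterpart, above capacity, of the theorem of Tillich and Z\'emor \cite{TZ} that a large minimum distance makes the decoding error fall sharply. Its proof uses a moment inequality whose closest precedent is due to Samorodnitsky \cite{Sam}. He bounds R\'enyi divergences on the binary symmetric channel (BSC) by a divergence on the binary erasure channel (BEC); see \cite{PB} for applications. Our inequality compares any BMS channel with a slightly erased copy of itself, and this is what lets us reach the design point.

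Section~II fixes the model. Section~III treats arbitrary linear codes. Section~IV shows that the divergence $L$ of a polar code vanishes below the design point. Section~V derives the recognition bounds, and Section~VI concludes.

\section{Preliminaries}

\subsection{System Model}

We represent a BMS channel $W$ by its soft output $y=\tanh(\Lambda/2)\in[-1,1]$, where $\Lambda$ is the log-likelihood ratio. Let $Q$ be the law of $y$ for a uniform input. It is symmetric, and the output for input $c$ has density $1+(-1)^cy$ with respect to $Q$. Write $D$ for the output when $c=0$. Given $|D|=t$, it equals $\pm t$ with probability $(1\pm t)/2$. Define
\[
\chi(W)=\E D=\E D^2,\qquad Z(W)=\E\sqrt{1-D^2},\qquad P_e(W)=\tfrac12(1-\E|D|).
\]
These satisfy
\begin{equation}\label{eq:basic}
Z^2\le1-\chi\le\min\{Z,\,4P_e\}.
\end{equation}
The capacity in bits is $I(W)$. We assume $0<Z<1$ for both $W$ and $V$. Implied constants may depend on $W$, $V$, and $\beta$. We write $h_2$ for the binary entropy function and $\logit x=\ln\frac{x}{1-x}$.

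The receiver observes $M$ independent uniform codewords of an unknown code through $V$. For a family $\mathfrak C$ of codes, $M^*(\mathfrak C)$ is the least $M$ for which some receiver identifies every member of $\mathfrak C$ with probability at least $2/3$.

Write $V\preceq W$ if $V$ is degraded with respect to $W$. Let $W^{(p)}$ be the channel that keeps the output of $W$ with probability $p$ and replaces it by $0$ otherwise. We call $V$ \emph{strictly degraded} with respect to $W$ if $V\preceq W^{(p)}$ for some $p<1$.

\begin{lemma}\label{lem:strict}
Within each of the families BEC, BSC, and binary-input additive white Gaussian noise (AWGN), a strictly noisier channel is strictly degraded.
\end{lemma}

\begin{proof}
Put $g_W(t)=\int_t^1\Pr(|D|>s)\,ds$. Then $V\preceq W$ if and only if $g_V\le g_W$ on $[0,1]$ \cite[Ch.~4]{RU}, and $g_{W^{(p)}}=pg_W$. The claim is immediate for the BEC and the BSC.

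For the AWGN channel, $|\Lambda|$ has the law of $\sqrt{2m}\,|G+\sqrt{m/2}|$, where $G$ is standard normal and $m$ is proportional to the SNR. Its tail probabilities increase strictly with $m$, and the ratio of the tails for $V$ and $W$ tends to zero at infinity. Hence $g_V/g_W$ is continuous and less than one on $[0,1)$, and it tends to zero at $1$. Its supremum is less than one.
\end{proof}

\subsection{Synthetic Channels and Parity Checks of Polar Codes}

Let $N=2^n$ and $\mathbf c=\mathbf u\mathbf G_N$, where $\mathbf G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$ and $u_i=0$ on the frozen set $\F$. We identify an index with its binary word, most significant digit first, and with the set of places where that word has a one. Thus $|i|$ and $i\subseteq j$ are defined.

The synthetic channel $W_w$ is obtained by reading the word $w$ from the left, applying $W\mapsto W^-$ for a zero and $W\mapsto W^+$ for a one. For independent copies $D,D'$, the soft outputs of $W^-$ and $W^+$ are
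\begin{equation}\label{eq:ops}
DD'\qquad\text{and}\qquad\frac{D+D'}{1+DD'}.
\end{equation}
Both transforms preserve degradation, and $W^-\preceq W\preceq W^+$. We have $Z(W^+)=Z^2$ and $Z\le Z(W^-)\le2Z-Z^2$ \cite{Arikan}. Averaging \eqref{eq:ops} over signs gives, with $0/0=0$,
\begin{equation}\label{eq:chi}
\chi(W^-)=\chi^2,\qquad 1-\chi(W^+)=\E\frac{(1-D^2)(1-D'^2)}{1-D^2D'^2}\ge(1-\chi)^2 .
\end{equation}
Let $\zeta_w(z)$ be the erasure probability of $\BEC(z)_w$. It is strictly increasing in $z$, and induction gives
\begin{equation}\label{eq:sandwich}
Z(W)^{2^{|w|}}\le Z(W_w)\le\zeta_w(Z(W)),\qquad 1-\chi(W_w)\ge\zeta_w(1-\chi(W)),
\end{equation}
where $|w|$ is again the number of ones.

Rank the positions by increasing $Z(W_i)$, breaking ties in favor of the larger index. If $i\subsetneq j$, then $j$ precedes $i$. The polar code $\C_K$ has the first $K$ positions as its information set, so its frozen set is closed under taking subsets. Put
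\[
K(\delta)=\#\{i:Z(W_i)\le\delta\},\qquad \C(\delta)=\C_{K(\delta)} .
\]
For $K\le K(\delta)$, the SC error probability of $\C_K$ on $W$ is at most $N\delta$. For fixed $\beta<1/2$ and $e^{-N^\beta}\le\delta\le1/2$, we have $K(\delta)/N\to I(W)$ \cite{AT}.

Since $\mathbf G_N^{-1}=\mathbf G_N$, we have $u_i=\langle\mathbf c,h_i\rangle$, where the column $h_i$ is the indicator of $\{j:j\supseteq i\}$. As a function on $\{0,1\}^n$, it is the monomial $\prod_{t\in i}x_t$, and its weight is $2^{n-|i|}$ \cite{Bardet}. The dual code is spanned by the $h_i$ with $i\in\F$.

\begin{lemma}\label{lem:weight}
Let $\F$ be closed under taking subsets, and let $i$ be any position. Among the words in the span of $\{h_j:j\in\F\cup\{i\}\}$ whose coefficient of $h_i$ is nonzero, the least weight is
\begin{equation}\label{eq:di}
d_i=\min\{2^{n-|j|}:j\in\F\cup\{i\},\ j\supseteq i\}.
\end{equation}
\end{lemma}

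\begin{proof}
For $j$ as in \eqref{eq:di}, the word $\prod_{t\in i}x_t\prod_{t\in j\setminus i}(1+x_t)$ qualifies and has weight $2^{n-|j|}$. Conversely, in any qualifying word choose a maximal monomial $j\supseteq i$. After any assignment of the variables outside $j$, this monomial still has coefficient one. So the word is nonzero on each of $2^{n-|j|}$ disjoint subcubes.
\end{proof}

\subsection{Binary Hypothesis Testing Between Linear Codes}

For $y\in[-1,1]^N$ and $c,h\in\mathbb F_2^N$, put $c\cdot y=((-1)^{c_j}y_j)_j$ and $y^h=\prod_{j:h_j=1}y_j$. Let $y_S$ be $y$ with the coordinates outside $S$ set to zero. The output law $P_\C^W$ of a linear code $\C$ has density
\begin{equation}\label{eq:f}
f_\C(y)=\frac1{|\C|}\sum_{c\in\C}\prod_j\bigl(1+(-1)^{c_j}y_j\bigr)=\sum_{h\in\C^\perp}y^h
\end{equation}
with respect to $Q^N$. This polynomial does not depend on the channel. Call $\psi$ \emph{$\C$-invariant} if $\psi(c\cdot y)=\psi(y)$ for all $c\in\C$. For such $\psi$, and a vector $\mathbf D$ of independent copies of $D$,
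\begin{equation}\label{eq:plant}
\E\,\psi(\mathbf D)=\E_Q[f_\C\,\psi].
\end{equation}

The \emph{leakage} of $\C$ is the Kullback--Leibler divergence $L(\C,W)=\E_Q[f_\C\ln f_\C]$. By symmetry, it is the mutual information, in nats, between the syndrome of a uniform vector in $\mathbb F_2^N$ and the channel output of that vector. Consequently,
\begin{equation}\label{eq:L1}
L(\C,W)\le L(\C',W)+k\ln2\quad\text{if $\C\cap\C'$ has codimension at most $k$ in $\C'$.}
\end{equation}
We also use the standard comparison
\begin{equation}\label{eq:L2}
L(\C,W)\le L(\C,\BEC(\epsilon))\quad\text{for }\epsilon\le1-\chi(W).
\end{equation}
Indeed, if $A-X-Y$ is a Markov chain whose last link is a BSC with $|D|=t$, then $I(A;Y)\le t^2I(A;X)$ \cite{AG}. Averaging over $t$ gives the factor $\chi(W)$ for $W$. Replacing the outputs one at a time, conditionally on the others, proves \eqref{eq:L2}; see \cite{PW}.

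For distinct linear codes, let $d(\C,\C')$ be the least weight of a word that lies in exactly one of the two duals. The following is the soft form of the classical parity-check test.

\begin{lemma}\label{lem:test}
Declare $h\in\C^\perp$ when the average of $y^h$ over $M$ words received through $V$ exceeds $\chi(V)^{|h|}/2$. This test errs with probability at most $\exp(-M\chi(V)^{|h|}/11)$.
\end{lemma}

\begin{proof}
Put $a=\chi(V)^{|h|}$. The mean of $y^h$ is $a$ if $h\in\C^\perp$ and $0$ otherwise. Its variance is at most $a$, and $|y^h|\le1$. Bernstein's inequality bounds the error by $\exp(-M(a/2)^2/(2a+2a/3))=\exp(-3Ma/32)$.
\end{proof}

The total variation distance between $M$-fold products is at most $M$ times that between their factors. Together with Lemma~\ref{lem:test}, this gives
\begin{equation}\label{eq:twopoint}
\frac1{3\|P_\C^V-P_{\C'}^V\|_\TV}\le M^*(\{\C,\C'\})\le14\,\chi(V)^{-d(\C,\C')}.
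\end{equation}

\section{Hypothesis-Testing Analysis for Arbitrary Linear Codes}

This section bounds the total variation distance in \eqref{eq:twopoint}. We first control the upper tail of the likelihood ratio $f_\C$. We then show that its bounded part is almost unaffected by heavy parity checks.

\subsection{A Moment Bound for the Likelihood Ratio}

\begin{theorem}\label{thm:renyi}
Let $\C$ be a binary linear code, $W$ a BMS channel, and $0<\lambda\le1$. Let $Q'$ be the output law of $W^{(1/(1+\lambda))}$ for a uniform input. Then
\[
\E_{Q'}\bigl[f_\C^{1+\lambda}\bigr]\le e^{\lambda L(\C,W)} .
\]
\end{theorem}

\begin{proof}
We follow the differential method of Gross \cite{Gross}. Write $f=f_\C$, and let $\Phi(\lambda,p)=\E f(\mathbf D)^\lambda$, where $\mathbf D$ comes from $W^{(p)}$. Almost surely $0<f(\mathbf D)\le2^N$. By \eqref{eq:plant}, the quantity to be bounded is $\Phi(\lambda,1/(1+\lambda))$.

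Let $A_j(y)$ be $f(y)$ with $y_j$ set to zero, and define $T_j$ by $f=A_j(1+T_j)$. Both functions are $\C$-invariant. Changing the sign of $y_j$ preserves $A_j$ and negates $T_j$, so $|T_j|\le1$. By \eqref{eq:plant}, the pair $(A_j,T_j)$ has the same law at $\mathbf D$ as under the density $A_j(1+T_j)$. Hence, given $A_j$ and $|T_j|=t$, the variable $T_j$ equals $\pm t$ with probability $(1\pm t)/2$. The conditional mean of $(1+T_j)^\lambda-1$ is therefore
\[
\phi_\lambda(t)=\frac{(1+t)^{1+\lambda}+(1-t)^{1+\lambda}}2-1
=\lambda(1+\lambda)\sum_{k\ge1}\frac{t^{2k}}{(2k)!}\prod_{m=1}^{2k-2}(m-\lambda).
\]
The last sum is nonincreasing in $\lambda\in(0,1]$, and so
\begin{equation}\label{eq:phi}
\lambda\,\partial_\lambda\phi_\lambda-\phi_\lambda\le\frac\lambda{1+\lambda}\,\phi_\lambda .
\end{equation}

Since $\Phi$ is affine in the retention probability of each coordinate,
\[
p\,\partial_p\Phi=\sum_j\E[f^\lambda-A_j^\lambda]=\sum_j\E[A_j^\lambda\phi_\lambda(|T_j|)].
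\]
The tensorization inequality for entropy \cite[Chs.~4 and~6]{BLM} states that
\[
\E[g\ln g]-\E g\ln\E g\le\sum_j\E[g\ln(g/g_j)-g+g_j]
\]
for a positive function $g$ of independent variables and positive functions $g_j$ that do not depend on the $j$-th variable. Taking $g=f^\lambda$ and $g_j=A_j^\lambda$, and using \eqref{eq:phi}, we get
\[
\lambda\,\partial_\lambda\Phi-\Phi\ln\Phi
\le\sum_j\E\bigl[A_j^\lambda(\lambda\partial_\lambda\phi_\lambda-\phi_\lambda)(|T_j|)\bigr]
\le\frac\lambda{1+\lambda}\,p\,\partial_p\Phi .
\]
Along $p=1/(1+\lambda)$ we have $dp/d\lambda=-p/(1+\lambda)$. The last inequality thus says that $\lambda^{-1}\ln\Phi(\lambda,1/(1+\lambda))$ is nonincreasing. Finally, $\Phi$ is a finite mixture over erasure patterns, and $\ln f$ is integrable for each pattern by \eqref{eq:plant}. The limit as $\lambda\downarrow0$ is therefore $\E\ln f(\mathbf D)$ at $p=1$, which is $L(\C,W)$.
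\end{proof}

\subsection{A Converse in Terms of Parity-Check Weight}

\begin{theorem}\label{thm:general}
Let $V\preceq W^{(1-\eta)}$ with $0<\eta<1$. Let $\C\ne\C'$ be binary linear codes of the same length, each with leakage at most $L$ on $W$, and put $d=d(\C,\C')$. Then
\[
\|P_\C^V-P_{\C'}^V\|_\TV\le3\exp\Bigl(\frac{\eta L}2-\frac{\eta^2d}8\Bigr).
\]
In particular, $M^*(\{\C,\C'\})\ge\frac19\exp(\eta^2d/8-\eta L/2)$.
\end{theorem}

\begin{proof}
Put $\lambda=\eta/2$ and $\rho=e^{-\eta/2}$, so that $\rho/(1+\lambda)\ge1-\eta$. By data processing, we may assume that the receiver sees $(S,y_S)$. Here $y$ is the output of $W^{(1/(1+\lambda))}$, and $S$ contains each coordinate independently with probability $\rho$. Norms and conditional expectations below refer to $Q'^N$.

The two duals have the same words of weight less than $d$. Let $H$ be their span, and let $\Pi$ average a function over the sign changes $y\mapsto c\cdot y$ with $c\in H^\perp$. Every $g\in L^2$ is an orthogonal sum $\sum_hg_h$, where $g_h$ is odd in the coordinates of $h$ and even in the others. The operator $\Pi$ keeps exactly the components with $h\in H$, and it is a contraction in $L^1$. By \eqref{eq:f}, $\Pi f_\C=f_{H^\perp}$.

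Let $\tau=e^{\eta d/4}$, and split $f_\C=f_1+f_2$ with $f_1=f_\C\mathbf 1\{f_\C\le\tau\}$. By Theorem~\ref{thm:renyi},
\[
\|f_2-\Pi f_2\|_1\le2\|f_2\|_1\le2\tau^{-\lambda}e^{\lambda L}.
\]
The truncated function $f_1$ is still $\C$-invariant. Hence $g=f_1-\Pi f_1$ has components only in $\C^\perp\setminus H$, and all of these have weight at least $d$. Also $\|g\|_2^2\le\|f_1\|_2^2\le\tau$. Since $\E[g_h\mid y_S]=0$ unless $h$ is supported in $S$,
\[
\E_S\bigl\|\E[g\mid y_S]\bigr\|_2^2\le\sum_h\rho^{|h|}\|g_h\|_2^2\le\rho^d\tau .
\]
Combining the two estimates,
\[
2\|P_\C^V-P_{H^\perp}^V\|_\TV\le\E_S\bigl\|\E[f_\C-\Pi f_\C\mid y_S]\bigr\|_1
\le e^{-\eta d/8}+2e^{\eta L/2-\eta^2d/8}.
\]
The same bound holds for $\C'$. The triangle inequality and \eqref{eq:twopoint} finish the proof.
\end{proof}

\section{Leakage of Polar Codes Below the Design Point}

Theorem~\ref{thm:general} is useful when the leakage is small compared with $d$. Polar codes have checks of weight $O(\log N)$, so a bound such as $L=o(N)$ would not suffice. We prove that $L\to0$. The first step reduces the problem to finitely many pairs of erasure channels, and the second step treats such a pair.

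\subsection{Separation of Two Polarization Processes}

\begin{lemma}\label{lem:Z}
For every word $w$ and $0<p<1$,
\begin{equation}\label{eq:Zp}
Z\bigl((W^{(p)})_w\bigr)\ge Z(W_w)^p .
\end{equation}
Moreover, for every BMS channel $V$ with $Z(V)>0$,
\begin{equation}\label{eq:plus}
1-\chi(V^+)\ge\frac{Z(V)^2}{10\log_2(4/Z(V))}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ have length $k$. Let $g$ be row $w$ of $\mathbf G_{2^k}$ and $\B$ the span of the later rows. Then $W_w$ is equivalent to the channel with output densities $f_0=f_\B$ and $f_1(y)=f_\B(g\cdot y)$. Let $\pi(S)$ be the probability that exactly the coordinates in $S$ are retained, and put
\[
R_S(y)=\sqrt{f_1(y_S)/f_0(y_S)},\qquad R=\prod_SR_S^{\pi(S)/p}.
\]
These functions are $\B$-invariant. With $\mathbf D$ drawn from $W$, \eqref{eq:plant} gives $\sum_S\pi(S)\E R_S(\mathbf D)=Z((W^{(p)})_w)$. On the set $\Omega=\{f_0f_1>0\}$, every $R_S$ is positive and finite, and $R(g\cdot y)=1/R(y)$. Hence
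\[
\E R(\mathbf D)\ge\E_Q[\mathbf 1_\Omega f_0R]=\tfrac12\E_Q[\mathbf 1_\Omega(f_0R+f_1/R)]\ge\E_Q\sqrt{f_0f_1}=Z(W_w).
\]
Finner's inequality \cite{Finner} states that $\E\prod_SR_S^{\alpha_S}\le\prod_S(\E R_S)^{\alpha_S}$ if $R_S\ge0$ depends only on the independent coordinates in $S$ and $\sum_{S\ni v}\alpha_S=1$ for every $v$. It applies with $\alpha_S=\pi(S)/p$. The arithmetic--geometric mean inequality then gives $\E R(\mathbf D)\le Z((W^{(p)})_w)^{1/p}$, which proves \eqref{eq:Zp}.

For \eqref{eq:plus}, put $\xi=\sqrt{1-D^2}$ and $Z=\E\xi$. By \eqref{eq:chi}, $1-\chi(V^+)\ge\E[\xi^2\xi'^2/(\xi^2+\xi'^2)]$. The integrand is at least $\frac25\xi\xi'$ when $\xi$ and $\xi'$ lie in the same interval $(2^{-j},2^{1-j}]$. The first $J=\lceil\log_2(2/Z)\rceil$ of these intervals contribute at least $Z/2$ to $\E\xi$. The Cauchy--Schwarz inequality gives the lower bound $\frac25(Z/2)^2/J$.
\end{proof}

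The next lemma shows that minus transforms amplify the effect of erasures. Applying the Efron--Stein inequality to a posterior mean is an idea from Reeves and Pfister \cite{RP}. Here we gain a factor at each minus level.

\begin{lemma}\label{lem:gap}
Let $w=w_1\cdots w_k$, let $w^j$ be its prefix of length $j$, and let $0<p<1$. Then
\[
\logit\chi(W_w)-\logit\chi\bigl((W^{(p)})_w\bigr)\ge\ln\frac1p\prod_{j:w_j=0}\Bigl(1-\tfrac12P_e(W_{w^{j-1}})\Bigr)^{-1}.
\]
\end{lemma}

\begin{proof}
Fix $s\in[p,1]$ and write $\chi=\chi((W^{(s)})_w)$. The soft output $m$ of this channel is computed by \eqref{eq:ops} on a binary tree. Level $0$ consists of independent outputs of $W^{(s)}$, and level $j$ uses the operation given by $w_j$. Put $\mathcal T_j=\sum_v\E\Var_v(m)$, where $v$ runs over level $j$ and $\Var_v$ is the variance given the other variables at that level. At the root, $\mathcal T_k=\Var m=\chi(1-\chi)$.

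For a leaf $v$, let $m_v$ be the root value when that leaf is set to zero. As functions of the observation, $m$ and $m_v$ are posterior means of the same sign, with and without coordinate $v$. Their squares and $(m-m_v)^2$ are invariant under the span of row $w$ and the later rows. The orthogonality principle and \eqref{eq:plant} give
\begin{equation}\label{eq:leaf}
s\,\partial_s\chi=\sum_v(\E m^2-\E m_v^2)=\sum_v\E(m-m_v)^2\ge\mathcal T_0 .
\end{equation}
The Efron--Stein inequality, applied to the two children of each node, gives $\mathcal T_j\le\mathcal T_{j-1}$.

Now suppose that $w_j=0$, and fix all variables at level $j$ but one. Then $m=\varphi(XX')$, where $X,X'$ are the children of the remaining node. The function $\varphi$ is monotone, because both operations in \eqref{eq:ops} are monotone in each argument. Let $q=\Pr(X<0)+\frac12\Pr(X=0)$. By degradation, $P_e(W_{w^{j-1}})\le q\le1/2$.

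For fixed $a,b$, the function $\Delta(x)=\varphi(ax)-\varphi(bx)$ vanishes at zero, is nonnegative on one side of zero, and is nonpositive on the other. Each side has probability at most $1-q$. The Cauchy--Schwarz inequality gives $(\E\Delta(X))^2\le(1-q)\E\Delta(X)^2$, that is,
\[
\Var\Delta(X)\ge q\,\E\Delta(X)^2 .
\]
In the Hoeffding decomposition of $\varphi(XX')$, let $v_1$ be the variance of each one-variable term and $v_2$ that of the interaction term. Averaging the last inequality over independent copies $a,b$ of $X$ yields $v_2\ge q(v_1+v_2)$. Therefore
\[
\Var\varphi(XX')=2v_1+v_2\le(1-q/2)\cdot2(v_1+v_2),
\]
and summing over nodes gives $\mathcal T_j\le(1-q/2)\mathcal T_{j-1}$. With \eqref{eq:leaf}, this shows that $s\,\partial_s\logit\chi$ is at least the product in the statement. Integrate over $s\in[p,1]$.
\end{proof}

\begin{proposition}\label{prop:sep}
If $V$ is strictly degraded with respect to $W$, there is an $\ell$ such that
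\begin{equation}\label{eq:sep}
Z(W_w)<1-\chi(V_w)
\end{equation}
for every word $w$ of length $\ell$.
\end{proposition}

\begin{proof}
We may take $V=W^{(p)}$. By \eqref{eq:sandwich}, if \eqref{eq:sep} holds for a word, it holds for all its extensions. If the proposition were false, K\"onig's lemma would give an infinite word whose prefixes $w^k$ all violate \eqref{eq:sep}. Put $z_k=Z(W_{w^k})\in(0,1)$.

If $w_{k+1}=1$, the violation at $w^{k+1}$ and Lemma~\ref{lem:Z} give
\[
z_k^2\ge\frac{z_k^{2p}}{10\log_2(4/z_k^p)}.
\]
Since $p<1$, this forces $z_k\ge z_*$ for a constant $z_*>0$. A zero digit does not decrease $Z$, so $z_k\ge\min\{z_0,z_*^2\}$ for all $k$. In particular, the word has infinitely many zeros.

By \eqref{eq:basic}, both $P_e(W_{w^k})$ and $1-\chi(W_{w^k})$ are bounded away from zero. The right side in Lemma~\ref{lem:gap} thus tends to infinity, and $\chi(V_{w^k})/\chi(W_{w^k})\to0$. But the violation of \eqref{eq:sep} implies
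\[
\chi(V_{w^k})\ge1-z_k\ge1-\sqrt{1-\chi(W_{w^k})}\ge\tfrac12\chi(W_{w^k}),
\]
a contradiction.
\end{proof}

\subsection{Leakage on Erasure Channels}

Let $\mathcal E_N(z,\beta)$ be the code with frozen set $\F=\{i:\zeta_i(z)>e^{-N^\beta}\}$.

\begin{proposition}\label{prop:bec}
Let $0<z<\epsilon<1$. Then $L(\mathcal E_N(z,\beta),\BEC(\epsilon))\to0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta>0$ is sufficiently small in terms of $z$ and $\epsilon$;
\item[(b)] $0<\beta<1/2$ and $\epsilon/z\ge r_0(\beta)$, where $r_0$ depends only on $\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\epsilon'=(z+\epsilon)/2$, $a_w=1-\zeta_w(z)$, and $b_w=1-\zeta_w(\epsilon')$. We first find $\gamma<1/2$ such that
\begin{equation}\label{eq:sigma}
\sigma:=\sum_{i\in\F,\ |i|>\gamma n}b_i\longrightarrow0 .
\end{equation}
The frozen positions with $|i|\le\gamma n$ are treated afterwards.

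\emph{Step 1: Comparing the two recursions.} Put $r=\ln(1-\epsilon')/\ln(1-z)>1$ and $r'=\ln z/\ln\epsilon'>1$. Note that $r\ge\epsilon/(2z)$. Both maps $\psi(x)=x^2$ and $\psi(x)=2x-x^2$ are increasing and satisfy $\psi(x^r)\le\psi(x)^r$ for any $r\ge1$. For the second map, this is the inequality $x^r+(2-x)^r\ge2$. Hence, for every $w$,
\begin{equation}\label{eq:inv}
b_w\le a_w^r,\qquad 1-a_w\le(1-b_w)^{r'} .
\end{equation}

Let $t(x)=-\ln(1-x)$. For $x=a_w$ or $b_w$, appending a one doubles $t(x)$. Appending a zero decreases $\ln t(x)$ by
\[
\Psi(x)=\ln\frac{t(x)}{t(x^2)}=-\ln\Bigl(1-\frac{\ln(1+x)}{t(x)}\Bigr).
\]
The function $\Psi$ is positive and strictly decreasing. It is asymptotic to $\ln(1/x)$ at $0$ and to $(\ln2)/t(x)$ at $1$. We claim that
\begin{equation}\label{eq:loss}
\Psi(a_w)\le\theta\,\Psi(b_w)+\omega\ln2\quad\text{for all }w,
\end{equation}
with $\omega=0$ and some $\theta<1$ in case (a), and with any prescribed $\theta,\omega\in(0,1)$ in case (b) if $r_0$ is large enough.

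For (a), let $\bar b(a)<a$ be the largest value of $b$ that \eqref{eq:inv} allows. The ratio $\Psi(a)/\Psi(\bar b(a))$ is continuous and less than one on $(0,1)$. Its upper limits at the endpoints are at most $1/r$ and $1/r'$, so its supremum is less than one. For (b), choose $a_*<1$ with $\Psi(a_*)\le\omega\ln2$, which settles $a_w\ge a_*$. On $(0,a_*]$, the ratio $\Psi(x)/\ln(1/x)$ lies between two positive constants. Thus $b_w\le a_w^r$ gives \eqref{eq:loss} once $r$ is large.

Summing along the digits of $i$, we obtain
\[
\ln t(a_i)-\theta\ln t(b_i)\ge(1-\theta)|i|\ln2-\omega\ln N-O(1).
\]
We have $b_i\le t(b_i)$, and $t(a_i)<N^\beta$ for $i\in\F$. So every term in \eqref{eq:sigma} satisfies
\begin{equation}\label{eq:kappa}
b_i=O(N^{-\kappa}),\qquad\kappa=\frac{(1-\theta)\gamma-\beta-\omega}\theta .
\end{equation}
In case (b), choose $\gamma\in(\beta,1/2)$ and then $\theta,\omega$ so small that $\kappa\ge2$. This proves \eqref{eq:sigma} in that case.

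\emph{Step 2: Counting in case (a).} Take $\gamma=1/3$ and $\beta\le\kappa_0:=(1-\theta)/6$, so that $\kappa\ge\kappa_0$. Let $\Gamma_w=\logit a_w-\logit b_w>0$. On the logit scale, the maps $x^2$ and $2x-x^2$ have derivatives $2/(1+x)$ and $2/(2-x)$. Each is at least $1$, and their sum is at least $8/3$. Hence $\Gamma$ never decreases along a path, and at each node we can mark one child at which it grows by a factor of at least $4/3$.

If $i\in\F$ and $b_i>N^{-2}$, then $\Gamma_i\le N^\beta+2\ln N$. For large $N$, the path to $i$ therefore uses at most $3\beta n$ marked children. There are at most $N^{h_2(3\beta)}$ such paths. By \eqref{eq:kappa}, $\sigma\le N^{-1}+O(N^{h_2(3\beta)-\kappa_0})$, which tends to zero for small $\beta$.

\emph{Step 3: The remaining frozen positions.} Let $S$ contain each coordinate independently with probability $p$. Let $X(S)$ be the dimension of the space of dual words supported in $S$, and let $T\subseteq S$ be the union of their supports. Put $\nu(p)=\E X(S)$. The leakage on $\BEC(1-p)$ is $\nu(p)\ln2$. Deleting a coordinate from $S$ lowers $X$ by one exactly when that coordinate lies in $T$, so $p\,\nu'(p)=\E|T|$.

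Call the largest index in the expansion of a nonzero vector in the basis $(h_i)$ its \emph{leading index}. Let $A(S)$ be the set of leading indices of all vectors supported in $S$. Then $|A(S)|=|S|$, and $A(S)$ increases with $S$. Moreover, $i\in A(S)$ exactly when the coordinates in $S$ and the bits $u_0,\dots,u_{i-1}$ determine $u_i$. Thus $\Pr(i\in A(S))\le b_i$ for $p\le1-\epsilon'$.

The set $A(S)$ is closed under taking supersets. Indeed, if a vector has leading index $i$ and $t\notin i$, multiplying it by $x_t$ gives leading index $i\cup\{t\}$ and does not enlarge its support. The set $\F_1=\{i:|i|\le\gamma n\}$ is closed under taking subsets, and its density $\mu$ is at most $N^{h_2(\gamma)-1}$. By Kleitman's inequality \cite{Kleitman}, two such families are negatively correlated, so $|\F_1\cap A(T)|\le\mu|T|$. It follows that
\[
X(S)\le|\F\cap A(T)|\le|(\F\setminus\F_1)\cap A(S)|+\mu|T| .
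\]
Taking expectations gives $\nu(p)\le\sigma+\mu p\,\nu'(p)$ for $p\le1-\epsilon'$. Hence $(\nu(p)-\sigma)p^{-1/\mu}$ is nondecreasing on this range, and
\[
\nu(1-\epsilon)\le\sigma+N\Bigl(\frac{1-\epsilon}{1-\epsilon'}\Bigr)^{1/\mu}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Leakage on General Channels}

\begin{theorem}\label{thm:leak}
If $V$ is strictly degraded with respect to $W$, there is $\beta_0\in(0,1/2)$ such that the polar codes for $W$ satisfy $L(\C(e^{-N^{\beta_0}}),V)\to0$.
\end{theorem}

\begin{proof}
Take $\ell$ from Proposition~\ref{prop:sep}. For each word $w$ of length $\ell$, put $z_w=Z(W_w)$ and $\epsilon_w=1-\chi(V_w)$, so that $0<z_w<\epsilon_w<1$. Choose $\beta_0$ such that Proposition~\ref{prop:bec}(a) applies with $\beta=2\beta_0$ to all these pairs.

Let $N'=N/2^\ell$. Split a uniform source vector $U$ into blocks $U_w$ of length $N'$, according to the first $\ell$ digits of the index. Let $\F_w$ be the frozen positions in block $w$, and let $\B_w$ be the code of length $N'$ that they define. Since $\mathbf G_N=\mathbf G_{2^\ell}\otimes\mathbf G_{N'}$, the channel from $U_w\mathbf G_{N'}$ to the output $Y$ and the earlier blocks $U_{<w}$ consists of $N'$ independent copies of $V_w$. The chain rule, used as in wiretap coding \cite{MV}, gives
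\[
I(U_\F;Y)\le\sum_wI(U_{\F_w};Y,U_{<w})=\sum_wL(\B_w,V_w).
\]
The left side is the leakage in question. By \eqref{eq:sandwich}, $\B_w\supseteq\mathcal E_{N'}(z_w,2\beta_0)$ for large $N$. Each of the $2^\ell$ terms therefore tends to zero, by \eqref{eq:L1}, \eqref{eq:L2}, and Proposition~\ref{prop:bec}.
\end{proof}

\section{Performance Analysis of Blind Recognition}

\subsection{Position-Wise Upper and Lower Bounds}

\begin{theorem}\label{thm:pair}
Let $V$ be strictly degraded with respect to $W$. There are $c>0$ and $\beta_0\in(0,1/2)$ such that the following holds for all large $N$ and all $k\ge0$. Let $\C\ne\C'$ be linear codes, each of which meets $\C(e^{-N^{\beta_0}})$ in a subcode of codimension at most $k$ in that polar code. Then
\[
\frac{2^{-k/2}}{15}\,e^{c\,d(\C,\C')}\le M^*(\{\C,\C'\})\le14\,\chi(V)^{-d(\C,\C')} .
\]
\end{theorem}

\begin{proof}
Let $V\preceq W^{(p)}$ with $p<1$. Apply Theorem~\ref{thm:leak} to the intermediate channel $W^{(\sqrt p)}$. By \eqref{eq:L1}, both codes have leakage at most $1+k\ln2$ on that channel when $N$ is large. Theorem~\ref{thm:general}, with $\eta=1-\sqrt p$, gives the lower bound with $c=\eta^2/8$. The upper bound is \eqref{eq:twopoint}.
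\end{proof}

The parameter $k$ allows for an outer cyclic redundancy check with $k$ bits, or for $k$ additional frozen positions. Given a polar code with frozen set $\F$, let $M_i^*$ be the number of words needed to decide between the frozen sets $\F\cup\{i\}$ and $\F\setminus\{i\}$.

\begin{corollary}\label{cor:pos}
In the setting of Theorem~\ref{thm:pair}, let the code be $\C(\delta)$ with $e^{-N^{\beta_0}}\le\delta\le1/2$. For every position $i$, with $d_i$ as in \eqref{eq:di},
\[
\tfrac1{22}\,e^{c\,d_i}\le M_i^*\le14\,\chi(V)^{-d_i} .
\]
Moreover, $M_0^*=N^{\Theta(1)}$, and distinguishing $\C(\delta)$ from uncoded data also needs $N^{\Theta(1)}$ words.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:weight} and Theorem~\ref{thm:pair} with $k=1$. By Lemma~\ref{lem:weight}, $d_0$ is the dual distance, which equals $d(\C(\delta),\mathbb F_2^N)$. It remains to show that $d_0=\Theta(\log N)$.

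For $j=0^m1^{n-m}$, \eqref{eq:chi} gives $\chi(W_j)\le N\chi(W)^{2^m}$. This is less than $1/2$ for some $2^m=O(\log N)$, and then $j$ is frozen by \eqref{eq:basic}. Conversely, let $j$ have $m$ zeros. Fixing the variables in $j$ gives $2^{n-m}$ disjoint subcubes of size $2^m$, whose indicators all have leading index $j$. On an erasure channel, any one of them determines $u_j$ from the earlier bits. With $z=Z(W)$, we get
\[
Z(W_j)\le\zeta_j(z)\le\exp\bigl(-2^{n-m}(1-z)^{2^m}\bigr).
\]
This is below $e^{-\sqrt N}\le\delta$ when $2^m$ is at most a small constant times $\log N$.
\end{proof}

In the SC-consistent model of \cite{TuHT}, position $0$ is observed only through $V_0$, and $\chi(V_0)=\chi(V)^N$. It is the hardest position in that model. Corollary~\ref{cor:pos} shows that it is among the easiest once the later frozen bits are used.

\subsection{Sequence-Level Upper and Lower Bounds}

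Let $\mathfrak P(\delta)=\{\C_K:0\le K\le K(\delta)\}$ be the family of polar codes for $W$ that meet the target $\delta$. Within this family, only the dimension is unknown. Let $\mathfrak A(\delta)\supseteq\mathfrak P(\delta)$ consist of all codes whose information set is a subset of $\{i:Z(W_i)\le\delta\}$. The next theorem does not require degradation.

\begin{theorem}\label{thm:seq}
Let $0<Z(W)<Z(V)<1$ and $0<\beta<1/2$. There are $c_1,c_2>0$ such that, for all large $N$ and all $\delta\in[e^{-N^\beta},1/N]$,
\[
\exp\Bigl(\frac{c_1N}{\ln(1/\delta)}\Bigr)\le M^*(\mathfrak P(\delta))\le M^*(\mathfrak A(\delta))\le\exp\Bigl(\frac{c_2N}{\ln(1/\delta)}\Bigr).
\]
The lower bound holds for a pair $\{\C_{K-1},\C_K\}$ with $K(\delta^5)<K\le K(\delta)$.
\end{theorem}

\begin{proof}
We begin with the upper bound. By \eqref{eq:sandwich}, every information position satisfies $Z(W)^{2^{|i|}}\le\delta$. Its check $h_i$ therefore has weight at most $d=N\ln Z(W)/\ln\delta$. Declare all positions with heavier checks frozen, and apply Lemma~\ref{lem:test} to $h_i$ at the others. By the union bound, $\lceil11\chi(V)^{-d}\ln(3N)\rceil$ words suffice. Since $d=\Omega(\sqrt N)$, this number is $e^{O(d)}$.

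For the lower bound, let $k$ be the least integer with $NZ(W)^{2^k}\le\delta$. Then $2^k=\Theta(\ln(1/\delta))$. The position $i^*=1^k0^{n-k}$ satisfies
\[
\delta^5<(\delta/N)^2<Z(W)^{2^k}\le Z(W_{i^*})\le NZ(W)^{2^k}\le\delta .
\]
Its rank $K$ thus lies in the stated range, and $\C_{K-1}$ and $\C_K$ differ only at $i^*$.

Fix $\beta'\in(\beta,1/2)$. For an integer $\ell\ge1$, put $z=Z(W)^{2^\ell}$ and $\epsilon=P_e(V_{1^\ell})$. By \eqref{eq:basic} and \eqref{eq:plus}, $\epsilon\ge Z(V)^{2^\ell}/O(2^\ell)$. Since $Z(V)>Z(W)$, we can fix $\ell$, independently of $N$, so that $\epsilon/z>\max\{1,r_0(\beta')\}$. For large $N$ we have $\ell\le k\le n$.

Let $\B\subset\B'$ be the codes of length $N'=N/2^\ell$ whose information sets consist of those $j$ for which $1^\ell j$ is an information position of $\C_{K-1}$ and of $\C_K$, respectively. Row $1^\ell j$ of $\mathbf G_N$ is row $j$ of $\mathbf G_{N'}$ repeated $2^\ell$ times. All other information rows are common to the two long codes, and their contribution can be simulated by random sign changes of the output. By data processing,
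\[
\|P^V_{\C_{K-1}}-P^V_{\C_K}\|_\TV\le\|P^{V_{1^\ell}}_\B-P^{V_{1^\ell}}_{\B'}\|_\TV .
\]

We apply Theorem~\ref{thm:general} to the right side. Every BMS channel is degraded with respect to $\BEC(2P_e)$ \cite[Ch.~4]{RU}, so
\[
V_{1^\ell}\preceq\BEC(2\epsilon)\preceq\BEC(\epsilon)^{(1-\epsilon)} .
\]
For large $N$ we have $\delta^5\ge\exp(-N'^{\beta'})$. By \eqref{eq:sandwich}, both $\B$ and $\B'$ then contain $\mathcal E_{N'}(z,\beta')$. Their leakages on $\BEC(\epsilon)$ tend to zero by Proposition~\ref{prop:bec}(b). Finally, every proper superset of $i^*$ precedes $i^*$ in the ranking, so Lemma~\ref{lem:weight} gives $d(\B,\B')=2^{n-k}$. The total variation distance is therefore at most $3\exp(o(1)-\epsilon^22^{n-k}/8)$. Since $2^{n-k}=\Theta(N/\ln(1/\delta))$, the lower bound follows from \eqref{eq:twopoint}.
\end{proof}

\begin{corollary}\label{cor:awgn}
Let $W$ and $V$ be AWGN channels, and let $\delta=N^{-2}$. For large $N$, $M^*(\mathfrak P(\delta))\le2$ if the SNR of $V$ is at least that of $W$. Otherwise, $M^*(\mathfrak P(\delta))=\exp(\Theta(N/\log N))$.
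\end{corollary}

\begin{proof}
In the first case, decode two words by SC as words of $\C(\delta)$. Output the largest rank at which a nonzero bit occurs, or $0$ if there is none. The error probability is at most $2N\delta+1/4$. The second case is Theorem~\ref{thm:seq}.
\end{proof}

Theorem~\ref{thm:seq} describes a tradeoff. A stricter reliability target removes the lightest generator rows. Their presence can be tested only with the heaviest checks, so the more reliable family is easier to recognize.

\subsection{Recognition of Almost All Positions}

The cost falls to a polynomial if a small fraction of errors is allowed. The receiver tests the light checks and infers other frozen positions from the partial order, a device also used in \cite{Xu}. The analysis is related to the fact that most of the SC tree can be pruned at small depth \cite{WD}.

\begin{theorem}\label{thm:approx}
For every $\varepsilon>0$, there is a constant $B$, depending only on $\varepsilon$, with the following property. Let the receiver take
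\[
M=\lceil22\,\chi(V)^{-Bn}\ln N\rceil=N^{O(1)}
\]
words and apply Lemma~\ref{lem:test} to every $h_j$ of weight at most $Bn$. Let $\hat\F$ consist of all subsets of the accepted indices $j$. Fix any $W$ and $\beta<1/2$, and let the code be $\C(\delta)$ with $e^{-N^\beta}\le\delta\le1/2$. For large $N$, with probability at least $1-1/N$,
\[
\hat\F\subseteq\F\qquad\text{and}\qquad|\F\setminus\hat\F|\le\varepsilon N .
\]
The receiver uses $O(MN\log N)$ arithmetic operations and needs neither $W$ nor $\delta$.
\end{theorem}

\begin{proof}
There are at most $N$ tests, each of cost $O(M\log N)$. All are correct with probability at least $1-1/N$, and we assume that they are. Then $\hat\F\subseteq\F$.

Put $x_0=1+6/\varepsilon$. For fixed $0<a<b<1$, the fraction of words $w$ of length $\ell$ with $Z(W_w)\in[a,b]$ tends to zero uniformly in $W$ \cite{HAU}. Capacity is conserved and $I\ge1-Z$, so the fraction with $Z(W_w)<a$ is at most $I(W)/(1-a)$. By \eqref{eq:basic}, we can thus choose $\ell$, depending only on $\varepsilon$, so that $\chi(W_w)\le2^{-x_0}$ for a fraction at least $1-I(W)-\varepsilon/3$ of these words. Put $B=2^{\ell+2}$ and $m=\lceil\log_2(n+2)\rceil$.

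Draw $i$ uniformly. With probability $1-o(1)$, it has at least $m$ zeros after its first $\ell$ digits. Let $j\supseteq i$ agree with $i$ up to the $m$-th such zero and consist of ones afterwards. The weight of $h_j$ is at most $2^{\ell+m}\le Bn$. Let $g_0,\dots,g_{m-1}$ be the lengths of the runs of ones that precede these $m$ zeros, counted from digit $\ell+1$. Each has mean at most one. By Markov's inequality, $\sum_s2^{-s}g_s>x_0-1$ has probability at most $\varepsilon/3$.

By \eqref{eq:chi}, a zero doubles $-\log_2\chi$, and a one decreases it by at most one. With probability at least $1-I(W)-2\varepsilon/3-o(1)$, we therefore have
\[
-\log_2\chi(W_j)\ge2^m\Bigl(x_0-\sum_s2^{-s}g_s\Bigr)-n\ge2 .
\]
In that case $Z(W_j)\ge3/4>\delta$, so $j$ is accepted and $i\in\hat\F$. Since $|\F|=(1-I(W)+o(1))N$, the claim follows.
\end{proof}

Under the assumptions of Corollary~\ref{cor:pos}, polynomially many words are also necessary, since fewer do not distinguish the code from uncoded data.

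\section{Conclusion}

Under the assumptions stated above, the cost of recognizing a polar code below its design point is governed by the weights of parity checks. For a threshold such as $\delta=N^{-2}$, polynomially many words reveal the presence of the code and almost all of its frozen set. Finding its exact dimension needs $\exp(\Theta(N/\log N))$ words in the worst case. No receiver improves on the parity-check test by more than a constant factor in the exponent.

Three limitations remain. The constants in the upper and lower exponents are not matched. The position-wise result is proved only for $\delta\ge e^{-N^{\beta_0}}$, whereas the sequence-level result covers every $\beta<1/2$. Finally, the results on polar codes are asymptotic and concern the exact reliability order at rates that approach $I(W)$. We have not proved lower bounds for approximate constructions, or for a fixed rate strictly below $I(W)$.

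\end{document}
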